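# Optimal Average-Case Behavior for Ratio Objectives with a Hidden Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in every finite partially observable Markov decision process (POMDP), the set of distributions that strategies can give to the rescaled cost trajectory converges as the horizon grows.

In a ratio objective, the cost in the denominator acts as a clock. Under partial observation this clock is hidden. The classical limit theorem for POMDPs provides one strategy that is nearly optimal for all long horizons. With a hidden clock, no such strategy need exist.

We prove that the optimal expected ratio nevertheless converges under step bounds, deadlines and discounting, provided that no strategy can stop the clock. This covers all strictly positive denominators. The proviso cannot be dropped. With denominators in {0,1}, the deadline and discounted values of a finite blind POMDP, taken over the strategies that keep the clock running, can follow the Cesàro and Abel means of any computable binary sequence to any fixed precision. Finally, we consider minimizing the expected limit superior of a continuous function of the average costs. Finite-state systems are nearly optimal in all POMDPs exactly if this function is concave. In particular, they do not suffice for ratios.

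## 1 Introduction

Quantitative synthesis looks for a system that performs well in a given model of its environment. Many measures of performance are ratios, such as lost requests per served request or energy per delivered packet. Von Essen and Jobstmann [7] showed how to minimize an expected long-run ratio when the environment is a labeled Markov decision process (MDP). Two features of their model matter here. First, the cost in the denominator may be zero, which Derman's earlier treatment [6] excluded. Second, the labels determine the state of the environment.

In this paper we keep the first feature and remove the second. The environment becomes a POMDP, and costs may depend on its hidden state. For instance, a server may not know which of its acknowledgments were useful. We ask whether the best achievable ratio settles down as the horizon grows, and whether a finite-state system can achieve it.

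The denominator can be seen as a clock: the system pays the first cost while the second one measures time. If this clock advances by one in every step, the objective is the average cost. Then the optimal values converge [17], and finite-state systems approach their limit [3]. If the speed of the clock depends on the hidden state, the system does not know how much time has passed. As we show in Section 3, it may then have to change its behavior at a moment that grows with the horizon. Every fixed strategy stays away from the optimum, and different kinds of horizon lead to different limits.

We present three results.

1. **A limit theorem for all finite POMDPs.** The set of achievable distributions of the rescaled cost trajectory converges (Theorem 1). So the optimal expectation of every continuous function of this trajectory converges. For ratios, the optimal values converge whenever no strategy can stop the clock (Theorem 2).
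2. **Arbitrary behavior for clocks that can be stopped.** A finite environment that gives no feedback at all can force the system, with high probability, to produce costs from any prescribed recursively enumerable set (Theorem 3). Its optimal ratio can oscillate forever between almost 0 and almost 1. The assumption that separates [6] from [7] is therefore decisive under partial observation.
3. **The reach of finite-state systems.** Among the continuous functions of the average costs, the concave ones are exactly those for which finite-state systems are always nearly optimal in the long run (Theorem 4).

The proof of the limit theorem slows strategies down. We take a strategy for one long horizon and interrupt it at a few random moments. At each of them we insert a long detour. The detour accumulates costs at the current hidden rate and leaves the joint distribution of the relevant hidden states almost unchanged. In this way we reproduce the behavior of the strategy at every sufficiently larger horizon.

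**Related Work.** Ratio objectives with full observation are studied in [2, 5, 6, 7], and they underlie the long-run analysis of Markov automata [10]. For POMDPs with average costs, Rosenberg, Solan and Vieille [17] proved that the finite-horizon and discounted values have a common limit, which a single strategy nearly attains. Their theorem was extended to arbitrary sets of actions and signals [15], general weights on the steps [16], pathwise averages [18], and weights that depend on the observed history [19]. Chatterjee, Saona and Ziliotto [3] showed that finite memory suffices. All these results yield a strategy that is independent of the horizon, so they do not cover a hidden clock. Stage durations that vanish simultaneously in all states are considered in [14]. Label-deterministic environments with an unknown initial state are treated in [8], for reachability.

Values are known to oscillate in one-player problems with infinitely many states (cf. [11]) and in finite two-player games with a hidden state [20]. Our example is finite and has one player.

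We borrow several tools. Invariant measures on beliefs are used in [16, 18]. Lemma 1 is a vector-valued form of ergodic lemmas in [3, 18], and Lemma 6 is the finite-memory construction of [3]. Section 5 builds on Freivalds' equality test [9] and on its use by Condon and Lipton [4] to check counter machines. Summable error probabilities, which we use in Section 6, are familiar from probabilistic Büchi automata [1]. To our knowledge, the slowing-down argument and the four theorems are new.

## 2 Preliminaries

**Distributions.** We write $\mathcal D(S)$ for the set of probability distributions on $S$ and $|\cdot|$ for the Euclidean norm. The total variation norm $\|\cdot\|$ is scaled to be the $\ell_1$-norm on finite sets. Markov kernels do not increase distances in this norm.

**Environments.** An *environment* is a POMDP $\mathcal M=(S,\iota,A,L,p,c)$. Here $S$, $A$ and $L$ are finite sets of states, actions and labels, $\iota\in\mathcal D(S)$ is the initial distribution, $p:S\times A\to\mathcal D(S\times L)$ is the transition function, and $c:S\times A\to\mathbb R^d$ is the cost function. The system sees the labels, but neither the states nor the costs. The environment is *blind* if $|L|=1$.

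**Strategies and systems.** A *pure strategy* is a function $\sigma:L^*\to A$. The set $\Sigma$ of pure strategies is compact and metrizable in the product topology. The *continuation* of $\sigma$ after $h\in L^*$ is given by $\sigma[h](h')=\sigma(hh')$. A *strategy* is a Borel distribution on $\Sigma$, so it may use private randomness. A *finite-state system* is a pure strategy computed by a finite Moore machine.

A *run* starts in a state $X_0$ drawn from $\iota$. In step $n$, the action is $a_n=\sigma(O_1\dots O_n)$, and $(X_{n+1},O_{n+1})$ is drawn from $p(X_n,a_n)$. The accumulated cost is
$$C(n)=\sum_{i<n}c(X_i,a_i).$$
We write $\mathbb E_s^\sigma$ for expectations when the run starts in $s$. A finite-state system induces a finite Markov chain, so under such a system $C(n)/n$ converges almost surely.

**Trajectories.** Extend $C$ to real arguments by linear interpolation. For an integer $T\ge1$, the *trajectory at scale $T$* is the function
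$$\xi_T(t)=C(tT)/T\qquad(t\ge0).$$
It belongs to the set $\mathcal K$ of functions $x:[0,\infty)\to\mathbb R^d$ with $x(0)=0$ and Lipschitz constant at most $\max|c|$. This set is compact under the metric $\sum_{R\ge1}2^{-R}\max_{t\le R}|x(t)-x'(t)|$.

We equip $\mathcal D(\mathcal K)$ with the Wasserstein distance, i.e., the least expected distance under a coupling. This space is compact, and convergence in it is weak convergence. We denote by $\Lambda_T\subseteq\mathcal D(\mathcal K)$ the set of distributions of $\xi_T$ under all strategies.

## 3 Synthesis with Ratio Objectives in Hidden Environments

In this section we define the optimal ratio for a given horizon, give an example, and state our results. For ratio objectives, we let $c=(c_1,c_2)$ with $c_1,c_2\ge0$, and we write $C=(C_1,C_2)$.

**Definition 1 (Clock).** A *tick* is a step with $c_2>0$. A strategy is *divergent* if $C_2(n)\to\infty$ almost surely. The clock is *unstoppable* if every strategy is divergent.

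This is the usual non-Zeno condition. It holds if $c_2$ is strictly positive.

**Definition 2 (Values).** Let $T\ge2$, and let $n_T$ be the least $n$ with $C_2(n)\ge T$. The *step-bounded*, *deadline* and *discounted values* are
$$V^{\rm step}(T)=\inf\,\mathbb E\Big[\frac{C_1(T)}{1+C_2(T)}\Big],\qquad V^{\rm dead}(T)=\inf\,\mathbb E\Big[\frac{C_1(n_T)}{T}\Big],$$
$$V^{\rm disc}(T)=\inf\,\mathbb E\Big[\frac1T\sum_{n\ge0}\Big(1-\frac1T\Big)^{C_2(n)}c_1(X_n,a_n)\Big].$$
Each infimum ranges over the divergent strategies.

The first value truncates the ratio objective of [7]. The other two are the usual values of a semi-Markov process with durations $c_2$.

**Server-client example.** A server starts in configuration 0 and can migrate once, irreversibly, to configuration 1. Its client has a hidden type, drawn uniformly from $\{0,1\}$. The first cost counts lost requests and the second counts useful acknowledgments. A step costs $(0,3)$ if the configuration equals the type, and $(1,1)$ otherwise. The server observes nothing.

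Suppose that the server migrates in step $tT$. As $T$ grows, its expected cost tends to the following expressions.

| Criterion | Expected cost | Best $t$ | Limit of the value |
|---|---|---|---|
| Step bound ($t\le1$) | $\frac12\big(\frac{1-t}{1+2t}+\frac{t}{3-2t}\big)$ | $\frac12$ | $\frac14$ |
| Deadline | $\frac12\big(\max(0,1-3t)+\min(1,t)\big)$ | $\frac13$ | $\frac16$ |
| Discounting | $\frac12\big(e^{-3t}+1-e^{-t}\big)$ | $\frac12\ln3$ | $\frac12-\frac1{3\sqrt3}$ |

A strategy that does not depend on $T$ migrates at a finite time or never. Its expected cost tends to $1/2$ under all three criteria. So the three limits differ, and no single strategy approaches any of them. Neither can happen when $c_2\equiv1$ [17].

Our main theorem shows that the existence of the limits survives.

**Theorem 1 (Limit of the achievable trajectories).** *For every environment there is a nonempty compact set $\Lambda\subseteq\mathcal D(\mathcal K)$ such that $\Lambda_T\to\Lambda$ in Hausdorff distance. In particular, for every continuous $\Phi:\mathcal K\to\mathbb R$, the infimum of $\mathbb E[\Phi(\xi_T)]$ over all strategies converges to $\min_{\mu\in\Lambda}\int\Phi\,d\mu$.*

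**Theorem 2 (Unstoppable clocks).** *If the clock is unstoppable, then each of $V^{\rm step}(T)$, $V^{\rm dead}(T)$ and $V^{\rm disc}(T)$ has a finite limit as $T\to\infty$.*

Next we consider environments whose costs lie in $\{(0,0),(0,1),(1,1)\}$. The *tick word* of a run is the sequence of the values of $c_1$ at its ticks.

**Theorem 3 (Stoppable clocks).** *Let $W\subseteq\{0,1\}^*$ be nonempty and recursively enumerable, and let $\varepsilon>0$. There is a blind environment with costs in $\{(0,0),(0,1),(1,1)\}$ such that:*

1. *for every $w\in W$, some divergent finite-state system produces the tick word $w1^\omega$ with probability at least $1-\varepsilon$;*
2. *every divergent strategy produces a tick word in $W1^\omega\cup\{1^\omega\}$ with probability at least $1-\varepsilon$.*

**Corollary 1 (Oscillation).** *For every computable sequence $z\in\{0,1\}^\omega$ and every $\varepsilon>0$, there is such an environment in which, for all $T\ge2$,*
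$$\Big|V^{\rm dead}(T)-\frac1T\sum_{i<T}z_i\Big|\le\varepsilon\quad\text{and}\quad\Big|V^{\rm disc}(T)-\frac1T\sum_{i\ge0}\Big(1-\frac1T\Big)^iz_i\Big|\le\varepsilon .$$
*In particular, both values can have limit inferior at most $\varepsilon$ and limit superior at least $1-\varepsilon$.*

*Proof.* Let $W$ be the set of prefixes of $z$. Both criteria are weighted averages of the tick word. Every word in $W1^\omega\cup\{1^\omega\}$ dominates $z$ letter by letter, which gives the lower bounds. Long prefixes give the upper bounds.

For the last claim, let $z_i=k\bmod2$ for $k!\le i<(k+1)!$. At $T=\lceil k!\sqrt k\rceil$, this interval carries weight $1-o(1)$ in both averages. ∎

Our last result concerns infinite horizons. Let $D\subseteq\mathbb R^d$ be finite, and let $F$ be a continuous real function on its convex hull. The *long-run cost* of a strategy is $\mathbb E[\limsup_nF(C(n)/n)]$.

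**Theorem 4 (Finite-state systems).** *The following are equivalent.*

1. *$F$ is concave.*
2. *In every environment with costs in $D$, the infimum of the long-run cost over finite-state systems equals its infimum over all strategies.*

*If they hold, this infimum is also the limit of $\inf\mathbb E[F(C(T)/T)]$ as $T\to\infty$.*

## 4 Slowing down a strategy

In this section we prove Theorems 1 and 2. We first construct detours, then show that a trajectory can be recovered from a few samples, and then insert a detour at each sample. Until Section 4.4, we scale the costs so that $|c|\le1$.

### 4.1 Detours

An *information state* is a pair $\omega=(b,\sigma)$ in the compact space $\Omega=\mathcal D(S)\times\Sigma$. Let $a$ be the first action of $\sigma$. From $\omega$, the label $o$ appears with probability
$$q(o\mid\omega)=\sum_{s,s'}b(s)\,p(s,a)(s',o).$$
The next information state is then $(b^o,\sigma[o])$, where
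$$b^o(s')=\sum_sb(s)\,p(s,a)(s',o)\big/q(o\mid\omega).$$
We put $b^o=b$ if $q(o\mid\omega)=0$.

This defines a Markov kernel $\Pi$ on $\Omega$, which maps continuous functions to continuous functions. Indeed, for continuous $g$, the term $q(o\mid\omega)g(b^o,\sigma[o])$ is continuous where $q>0$, and it tends to zero with $q$.

Let $\nu$ be a distribution on $\Omega$ that is *invariant*, i.e., $\nu\Pi=\nu$. Under $\mathbb P_\nu$, we draw $\omega_0=(b_0,\sigma_0)$ from $\nu$, draw $X_0$ from $b_0$, and play $\sigma_0$. We write $\omega_n=(b_n,\sigma_n)$ for the subsequent information states.

The *rate* of a pure strategy $\sigma$ from a state $s$ is
$$y(\sigma,s)=\lim_n\mathbb E_s^\sigma[C(n)/n]$$
if this limit exists, and $0$ otherwise. The function $y$ is Borel, and $|y|\le1$.

**Lemma 1 (The rate is constant along a run).** *Let $\nu$ be invariant. Then $\mathbb P_\nu$-almost surely, $C(n)/n$ converges to a limit $Y$, and $Y=y(\sigma_n,X_n)$ for all $n$.*

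*Proof.* The pairs $(\omega_n,X_n)$ form a Markov chain. It is stationary, because $\omega_n$ has distribution $\nu$ and $X_n$ has conditional distribution $b_n$ given $\omega_n$. The cost of step $n$ is a function of this pair. So $Y$ exists by Birkhoff's ergodic theorem.

The limit $Y$ does not depend on the first $n$ steps. The Markov property and bounded convergence therefore give
$$\mathbb E_\nu[Y\mid\omega_0,X_0,\dots,\omega_n,X_n]=y(\sigma_n,X_n).$$
This is a bounded martingale that converges to $Y$. By stationarity its second moment is constant, so its increments vanish almost surely. ∎

**Lemma 2 (Detours of every large length).** *Let $\nu$ be invariant and $0<\delta\le1$. For every sufficiently large integer $N$ there is a stopping time $\theta\in[N,(1+\delta)N]$, determined by $\omega_0$ and the labels, such that*
$$\mathbb E_\nu\|b_\theta-b_0\|\le\delta\qquad\text{and}\qquad\mathbb E_\nu\max_{n\le\theta}\big|C(n)-n\,y(\sigma_0,X_\theta)\big|\le\delta N .$$

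*Proof.* Partition $\Omega$ into finitely many Borel cells such that, within a cell, $b$ and all the rates $y(\sigma,s)$ vary by at most $\delta/4$. Let $\theta$ be the first $n\ge N$ at which $\omega_n$ lies in the cell of $\omega_0$, or $\lfloor(1+\delta)N\rfloor$ if that is earlier.

By the ergodic theorem, the visits to a cell $B$ have a limiting density. It equals the conditional probability of $\{\omega_0\in B\}$ given the invariant $\sigma$-algebra, so it is almost surely positive on this event. A set of integers with positive limiting density meets $[N,(1+\delta)N]$ for all large $N$. Hence $\omega_\theta$ lies in the cell of $\omega_0$ with probability tending to 1.

On that event, $\|b_\theta-b_0\|\le\delta/4$, and by Lemma 1,
$$|Y-y(\sigma_0,X_\theta)|=|y(\sigma_\theta,X_\theta)-y(\sigma_0,X_\theta)|\le\delta/4 .$$
Moreover, $\max_{n\le2N}|C(n)-nY|/N\to0$ almost surely. Both claims follow by bounded convergence. ∎

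Note that a detour need not return to the same hidden state. It approximately restores the belief, and its cost can be read off the hidden state in which it *ends*. This will preserve the dependence between its cost and the rest of the run.

### 4.2 Sampling a trajectory

Fix scales $T_k\to\infty$ and strategies $\pi_k$. Fix also integers $R,m\ge1$, and put $J=Rm$ and $r_k=\lfloor T_k/m\rfloor$. For $1\le j\le J$, let
$$I_j=\{(j-1)r_k,\dots,jr_k-1\}.$$
We run $\pi_k$ and draw $\tau_j$ uniformly from $I_j$. These times are independent of each other, of the pure strategy drawn by $\pi_k$, and of the run. Let
$$Z_j=(X_{\tau_1},\dots,X_{\tau_j}).$$
We mostly omit the index $k$.

The $j$-th detour must respect the dependence between the current state and the earlier samples. We therefore consider the environment $\mathcal M_j$ with state set $S^j$. Its first $j-1$ components never change, and its last component behaves as in $\mathcal M$. Rates in $\mathcal M_j$ depend only on the last component, so we still denote them by $y$.

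For $n\ge(j-1)r_k$, take the conditional distribution of $(Z_{j-1},X_n)$ given the pure strategy, the times $\tau_1,\dots,\tau_{j-1}$, and the labels up to step $n$. Together with the continuation of the pure strategy, it forms an information state of $\mathcal M_j$. As $n$ increases, this state evolves by the kernel $\Pi_j$ of $\mathcal M_j$. Let $\omega^j=(b^j,\sigma^j)$ be its value at $n=\tau_j$, and let $\nu_{k,j}$ be the distribution of $\omega^j$.

Since $\tau_j$ is uniform, a telescoping sum gives
$$\|\nu_{k,j}\Pi_j-\nu_{k,j}\|\le2/r_k .$$
We pass to a subsequence along which $\nu_{k,j}$ converges weakly to some $\nu_j$, for every $j\le J$. As $\Pi_j$ preserves continuity, $\nu_j$ is invariant.

Weak convergence on a compact metric space provides couplings whose expected distance tends to zero. So, from $\omega^j$ and fresh private randomness, the system can draw $\hat\omega^j=(\hat b^j,\hat\sigma^j)$ with distribution $\nu_j$ such that, for every fixed $\ell$, as $k\to\infty$,
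$$\mathbb E\|\hat b^j-b^j\|\to0,\qquad\mathbb P(\hat\sigma^j\text{ and }\sigma^j\text{ differ on a word shorter than }\ell)\to0. \tag{1}$$
For now, these draws do not affect the run.

The *record* $H_j$ consists of the pure strategy, all sampling times, the labels up to step $\tau_j$, and $\hat\omega^1,\dots,\hat\omega^j$. The sampling times and the additional draws reveal nothing further about the hidden states. Hence
$$\text{the conditional distribution of }Z_j\text{ given }H_j\text{ is }b^j. \tag{2}$$

Put $Y_j=y(\hat\sigma^j,X_{\tau_j})$. Let $\Gamma$ be the piecewise linear function on $[0,R]$ that starts at $0$ and has slope $Y_j$ on $[(j-1)/m,j/m]$. It is a function of $(H_J,Z_J)$. Finally, let
$$U_j^\ell=\big(C(\tau_j+\ell)-C(\tau_j)\big)/\ell .$$

**Lemma 3 (The samples determine the trajectory).** *For every $j$, we have $\lim_\ell\limsup_k\mathbb E|U_j^\ell-Y_j|=0$. Moreover,*
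$$\limsup_k\ \mathbb E\max_{t\le R}|\xi_{T_k}(t)-\Gamma(t)|\le2\sqrt{R/m}+2/m .$$

*Proof.* By (2), given $H_j$, the run from step $\tau_j$ on is a run of $\mathcal M_j$ under $\sigma^j$ from $b^j$. Replace $(b^j,\sigma^j)$ by $(\hat b^j,\hat\sigma^j)$ in the next $\ell$ steps. By (1), this changes $\mathbb E|U_j^\ell-Y_j|$ by an amount that tends to zero with $k$. After the replacement, the expectation is $\mathbb E_{\nu_j}|C(\ell)/\ell-y(\sigma_0,X_0)|$. By Lemma 1, this tends to zero as $\ell\to\infty$.

For the second claim, condition on the entire run. The vectors $U_1^\ell,\dots,U_J^\ell$ are then independent and have norm at most 1. The conditional mean $\bar U_j$ of $U_j^\ell$ is within $2\ell/r_k$ of the average cost over $I_j$. Doob's $L^2$-inequality gives
$$\mathbb E\max_{i\le J}\Big|\frac1m\sum_{j\le i}(U_j^\ell-\bar U_j)\Big|\le\frac{2\sqrt J}{m}=2\sqrt{R/m}.$$
For fixed $\ell$, we have $\xi_{T_k}(i/m)=\frac1m\sum_{j\le i}\bar U_j+o(1)$ as $k\to\infty$. Also, $\Gamma(i/m)=\frac1m\sum_{j\le i}Y_j$. Together with the first claim, this bounds the error at the points $i/m$. Both functions are 1-Lipschitz, so the remaining points add at most $2/m$. ∎

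### 4.3 Inserting the detours

**Lemma 4 (Slowing down).** *Let $0<\delta\le1$, and fix $k$ such that $\mathbb E\|\hat b^j-b^j\|\le\delta$ for all $j$. For every sufficiently large $T$ there is a strategy, together with a random piecewise linear function $\tilde\Gamma$ on the same probability space, such that*

1. *the distributions of $\tilde\Gamma$ and $\Gamma$ differ by at most $3J\delta$ in total variation norm, and*
2. *$\mathbb E\max_{t\le R}|\xi_T(t)-\tilde\Gamma(t)|=O(J^2\delta)$, with an absolute constant.*

*Proof.* Let $N=\lfloor T/m\rfloor$. The new strategy draws the sampling times and simulates $\pi_k$. After $\tau_j$ simulated steps, it computes $\omega^j$ from the simulated history and draws $\hat\omega^j$, as in Section 4.2. It then makes a detour: it plays $\hat\sigma^j$ until the stopping time of Lemma 2 for $\nu_j$, computed as if the initial information state were $\hat\omega^j$. Afterwards it discards the labels seen during the detour and resumes the simulation.

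Let $\tilde H_j$ be the record of the simulated steps, and let $\tilde Z_j$ list the hidden states at the *ends* of the first $j$ detours. Define $\tilde\Gamma$ from $(\tilde H_J,\tilde Z_J)$ in the same way as $\Gamma$ is defined from $(H_J,Z_J)$. Call its slopes $\tilde Y_j$.

*First claim.* Let $\rho_j$ be the distribution of $(H_j,Z_j)$ in the original process. The $j$-th detour acts on such pairs as a Markov kernel $D_j$. It keeps the record and the first $j-1$ states, and it replaces the last state by the state in which the detour ends. This is exactly how the detour acts in $\mathcal M_j$.

For a fixed record, $D_j$ maps the distribution $\hat b^j$ to $\mathbb E_{\nu_j}[b_\theta\mid\omega_0=\hat\omega^j]$. Furthermore,
$$\|b^jD_j-b^j\|\le2\|b^j-\hat b^j\|+\|\hat b^jD_j-\hat b^j\| .$$
We average over the record. Since $\hat\omega^j$ has distribution $\nu_j$, statement (2) and Lemma 2 give
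$$\|\rho_jD_j-\rho_j\|\le3\delta .$$

The two processes agree before the first detour. From the end of detour $j$ to the start of detour $j+1$, the new process applies the kernel that takes $(H_j,Z_j)$ to $(H_{j+1},Z_{j+1})$ in the original process. Kernels do not increase distances. By induction, the distribution of the new pair is within $3(j-1)\delta$ of $\rho_j$ before detour $j$, and within $3j\delta$ after it. The case $j=J$ proves the first claim.

*Second claim.* Let $e_j$ be the largest deviation, over the steps $n$ of detour $j$, between the cost of its first $n$ steps and $n\tilde Y_j$. We always have $e_j\le4N$. If the detour started as under $\mathbb P_{\nu_j}$, Lemma 2 would give $\mathbb Ee_j\le\delta N$. The actual joint distribution of $\hat\omega^j$ and the hidden states at its start is within $3(j-1)\delta+\delta$ of that distribution. Hence
$$\mathbb Ee_j\le(1+12J)\delta N .$$

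Before the last detour ends, at most $RT_k$ steps are simulated. This number is $o(T)$, because $k$ is fixed. Thus, in rescaled time, the endpoints of detour $j$ are within $R\delta+o(1)$ of $(j-1)/m$ and $j/m$.

Consider the path that has slope $\tilde Y_j$ during detour $j$ and is constant elsewhere. On $[0,R]$, it is within $\sum_je_j/T+o(1)$ of $\xi_T$. Its slope differs from that of $\tilde\Gamma$ on a set of measure at most $2JR\delta+o(1)$. Since all slopes have norm at most 1 and $R\le J$, the claim follows. ∎

*Proof of Theorem 1.* Let $\Lambda$ be the set of all limits of sequences $\mu_k\in\Lambda_{T_k}$ with $T_k\to\infty$. Since $\mathcal D(\mathcal K)$ is compact, $\Lambda$ is nonempty and compact, and every neighborhood of $\Lambda$ contains $\Lambda_T$ for all large $T$.

Conversely, let $\mu\in\Lambda$ be the limit for the strategies $\pi_k$ at scales $T_k$, and let $\varepsilon>0$. We choose the parameters in the following order.

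1. Choose $R$ so that the terms beyond $R$ in the metric of $\mathcal K$ sum to at most $\varepsilon$.
2. Choose $m$ so that the bound of Lemma 3 is less than $\varepsilon$, and pass to the subsequence of Section 4.2.
3. Choose $\delta$ so that the error in the second claim of Lemma 4 is at most $\varepsilon$, and so that $2R\cdot3J\delta\le\varepsilon$.
4. Choose $k$ so large that Lemma 4 applies, the expectation in Lemma 3 is at most $\varepsilon$, and $\mu_k$ is within $\varepsilon$ of $\mu$.

We now compare $\xi_T$ with $\tilde\Gamma$, then with $\Gamma$, and then with $\xi_{T_k}$. This shows that $\mu$ is within $5\varepsilon$ of $\Lambda_T$ for *every* sufficiently large $T$. Applying this to the points of a finite $\varepsilon$-net of $\Lambda$ proves Hausdorff convergence.

The statement about $\Phi$ follows because $\mu\mapsto\int\Phi\,d\mu$ is uniformly continuous. ∎

### 4.4 From trajectories to ratios

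*Proof of Theorem 2.* Call a state *reachable* if some sequence of actions leads to it with positive probability. We claim that there is an $N$ such that, from every reachable state, every pure strategy ticks within $N$ steps with positive probability.

Otherwise, by compactness of $\Sigma$, some pure strategy almost surely never ticks from some reachable state $s$. If we play it after a sequence of actions leading to $s$, the clock stops with positive probability. This is a contradiction.

There are only finitely many pure strategies of depth $N$, so these tick probabilities have a positive lower bound. By comparison with a binomial distribution, there is a $\kappa>0$ such that, for all strategies and all $n,r$,
$$\mathbb P\big(C_2(n+r)-C_2(n)\le\kappa r\big)\le\kappa^{-1}e^{-\kappa r}. \tag{3}$$
Consequently, every $\mu\in\Lambda$ is concentrated on the trajectories $x$ that satisfy $x_2(t)-x_2(t')\ge\kappa(t-t')$ for all $t\ge t'$. On these trajectories, define
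$$\Phi^{\rm step}(x)=\frac{x_1(1)}{x_2(1)},\qquad\Phi^{\rm dead}(x)=x_1\big(x_2^{-1}(1)\big),\qquad\Phi^{\rm disc}(x)=\int_0^\infty e^{-x_2(t)}\,dx_1(t).$$

Suppose that $T_k\to\infty$ and that the distributions of $\xi_{T_k}$ under some strategies converge to $\mu$. We check that each expectation in Definition 2 converges to the corresponding integral $\int\Phi\,d\mu$.

- *Step bound.* The ratio converges in distribution by the continuous mapping theorem. By (3), it is bounded by a constant outside an event of exponentially small probability, on which it is $O(T_k)$.
- *Deadline.* Up to $O(1/T_k)$, the cost is the first coordinate of $\xi_{T_k}$ at the time when the second one reaches 1. This functional is continuous at every trajectory whose second coordinate increases strictly to infinity. By (3), the variables $n_T/T$ are uniformly integrable, and so are the costs.
- *Discounting.* The first $RT_k$ steps contribute $\int_0^Re^{-x_2}dx_1+o(1)$ at $x=\xi_{T_k}$, and this integral is continuous on $\mathcal K$. By (3), the expected contribution of the remaining steps tends to zero as $R\to\infty$, uniformly in $k$.

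Apply this to nearly optimal strategies, along subsequences whose distributions converge. We obtain $\liminf_TV(T)\ge\inf_{\mu\in\Lambda}\int\Phi\,d\mu$. By Theorem 1, each $\mu\in\Lambda$ is the limit of a sequence $\mu_T\in\Lambda_T$ indexed by all $T$. This gives the matching bound on $\limsup_TV(T)$. ∎

## 5 Computing while the clock is stopped

In this section we prove Theorem 3. The system repeatedly recites a computation that outputs a word of $W$. Usually the environment checks the recitation while the clock is stopped. Rarely, it turns the output into costs instead. The system cannot tell which of the two is happening.

The check yields a result only with a probability that is exponentially small in the length of the computation. The decision to produce costs must be equally unlikely, although it is taken before the computation is read. We therefore make the system announce this probability in advance, and we check the announcement too.

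### 5.1 Checking one round

Fix a nondeterministic counter machine with output instructions whose halting computations output exactly the words of $W$ (cf. [13]). We encode a computation as a sequence of blocks. Each block contains an instruction, followed by the counter values before its execution, in unary.

A word $u$ is *well-formed* if it has this format, starts in the initial configuration, respects the control flow and the zero tests, and ends with its only halting block. This is a regular property.

A well-formed word encodes a computation exactly if certain equations $f_i=g_i$ hold. There is one equation for each counter and each pair of consecutive blocks. Here $f_i$ is the old value, plus one if the instruction increments this counter. Likewise, $g_i$ is the new value, plus one if the instruction decrements it. Put $e(u)=\sum_i(f_i+g_i)$.

The actions are the letters of these encodings and two further letters $\mathtt a$ and $\#$. We cut a sequence of actions after each $\#$ into *rounds* $\mathtt a^nu\#$, with $n$ maximal. A round is *valid* if $u$ encodes a halting computation and $n=e(u)$.

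**Lemma 5 (Two tests).** *There are two probabilistic finite automata whose acceptance probabilities $\alpha$ and $\beta$ on a round $\mathtt a^nu\#$ have the following properties.*

1. *If the round is valid, then $\alpha=\beta=4^{-n}$.*
2. *If it is invalid, then $\beta\ge\frac54\alpha$ and $\beta\ge\frac124^{-n}$.*

*Proof.* The first automaton rejects if $u$ is not well-formed. Otherwise it accepts with probability $\alpha=2^{-n-e(u)}$, by tossing one fair coin for each unit of $n+e(u)$.

Next, consider an auxiliary automaton. For each equation it picks one of the two sides at random, and it survives each unit of that side with probability $1/4$. Only boundedly many equations are active at any position, so finitely many states suffice. On a well-formed word it survives with probability
$$\beta_0=\prod_i\tfrac12\big(4^{-f_i}+4^{-g_i}\big)=2^{-e(u)}\prod_i\tfrac12\big(2^{f_i-g_i}+2^{g_i-f_i}\big).$$
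Each factor of the last product is 1 if its equation holds, and at least $5/4$ otherwise.

The second automaton first tosses a fair coin. On heads, it accepts with probability $4^{-n}$. On tails, it runs two independent copies of the auxiliary automaton and accepts if both survive. Thus
$$\beta=\tfrac12\big(4^{-n}+\beta_0^2\big)\ge2^{-n}\beta_0 .$$

The first property and the bound $\beta\ge\frac124^{-n}$ are immediate. If $u$ is not well-formed, then $\alpha=0$. If an equation fails, then $\beta\ge2^{-n}\beta_0\ge\frac54\alpha$. If all equations hold but $n\ne e(u)$, then $\beta/\alpha=\frac12(2^{n-e(u)}+2^{e(u)-n})\ge\frac54$. ∎

### 5.2 Repeating the rounds

*Proof of Theorem 3.* Let $0<\gamma\le1/2$, let $N\ge2$ be an integer, and put
$$\eta=N^{-2},\qquad\zeta=\exp\big(-2N(\gamma/36)^2\big).$$
We take $N$ large enough that $\zeta\le1/2$. At the start of each round, the environment secretly makes one of three choices.

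- With probability $(1-\eta)/2$, it runs the first automaton. Acceptance counts as a vote *yes*.
- With probability $(1-\eta)/2$, it runs the second automaton. Acceptance counts as a vote *no*.
- With probability $\eta$, it runs a process that survives each initial letter $\mathtt a$ with probability $1/4$. If this process survives all of them, the round becomes *live*.

In the rest of a live round, an instruction that outputs the bit $i$ costs $(i,1)$. After a live round, the environment enters a sink in which every step costs $(1,1)$.

The environment also counts the votes in batches of $N$. If a batch contains fewer than $(\frac12-\frac\gamma{36})N$ votes yes, the batch *fails* and the environment enters the sink. All other steps cost $(0,0)$. This describes a finite blind environment.

Fix a pure strategy, i.e., an infinite sequence of actions. We may draw the outcomes of all complete rounds independently in advance, and ignore those that come after the sink is entered. Call a round *decisive* if it yields a vote or becomes live, and condition on the set of decisive rounds. Their outcomes remain independent, and Lemma 5 gives the following.

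- A valid decisive round is live with probability $\eta$. If it is not live, it votes yes with probability $1/2$.
- An invalid decisive round is live with probability at most $\eta4^{-n}/(\frac{1-\eta}2\beta)\le8\eta$. If it is not live, it votes yes with probability at most $4/9$.

Split the decisive rounds into consecutive groups of $N$. Until a round becomes live, these groups are the batches. A group is *clean* if it is complete and contains at most $\gamma N$ invalid rounds. Otherwise it is *dirty*. A group is *entered* if the sink has not been reached before it.

A clean group contains a live round with probability at least
$$1-(1-\eta)^{N/2}\ge\eta N/4=1/(4N).$$
So the expected number of clean groups entered is at most $4N$.

In a complete dirty group without a live round, the expected number of votes yes is at most $(\frac12-\frac\gamma{18})N$. By Hoeffding's inequality, the batch fails with probability at least $1-\zeta\ge1/2$. An incomplete group has no successor. So the expected number of dirty groups entered is at most 2.

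There is at most one unfinished round, and it becomes live with probability at most $\eta$. Altogether, the probability that an invalid or unfinished round becomes live is at most
$$4N\cdot8\eta\gamma N+2\cdot8\eta N+\eta=32\gamma+16/N+N^{-2}. \tag{4}$$
By averaging, this bound holds for every strategy. Outside this event, either there is no tick at all or the tick word lies in $W1^\omega\cup\{1^\omega\}$. For a divergent strategy, the first case has probability zero.

Now let $w\in W$, and let the system repeat one valid round with output $w$ forever. This is a finite-state system. It reaches the sink almost surely, so it is divergent. All groups are clean, and by Hoeffding's inequality each batch fails with probability at most $\zeta$. Hence the tick word is $w1^\omega$ with probability at least $1-4N\zeta$.

It remains to choose $\gamma$, and then $N$, so that both (4) and $4N\zeta$ are at most $\varepsilon$. ∎

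## 6 Finite-state systems

We now prove Theorem 4. Let $\nu$ be invariant. Call an information state $\omega$ *typical* if the conclusion of Lemma 1 holds almost surely when $\omega_0=\omega$. Then $\nu$-almost every information state is typical. The following construction is due to [3] for scalar costs.

**Lemma 6 (Finite memory keeps the rate).** *Let $(b,\sigma)$ be typical and $\delta>0$. There is a finite-state system under which, from every state $s$ with $b(s)>0$, the limit of $C(n)/n$ is almost surely within $\delta$ of $y(\sigma,s)$.*

*Proof.* Consider the label words $h$ that have positive probability under $\sigma$ from $b$. Let $g_h$ be the restriction of $y(\sigma[h],\cdot)$ to the support of the belief after $h$. By typicality, all values of $g_h$ belong to the finite set $\{y(\sigma,s):b(s)>0\}$. So there are only finitely many such partial functions $g$. Choose a word $h(g)$ representing each of them.

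Choose $\ell$ such that, for all $g$ and all $s$ in the domain of $g$, the expected average cost of $\ell$ steps of $\sigma[h(g)]$ from $s$ is within $\delta$ of $g(s)$.

The system has one mode for each $g$, and it starts in the mode of the empty word. In mode $g$, it plays $\sigma[h(g)]$ for $\ell$ steps, observes a word $h'$, and changes to mode $g'=g_{h(g)h'}$. If this mode is undefined, it repeats a fixed action forever.

Suppose that such a block starts in a state $s$ in the domain of $g$. By typicality, it almost surely ends in a state $s'$ in the domain of $g'$, and $g'(s')=g(s)$. Hence the conditional expected average cost of every block is within $\delta$ of $y(\sigma,X_0)$. The strong law for bounded martingale differences completes the proof. ∎

*Proof of Theorem 4.* Suppose that $F$ is concave. Let $v=\lim_T\inf\mathbb E[F(C(T)/T)]$, which exists by Theorem 1. By Fatou's lemma, every strategy has long-run cost at least $v$. We show that finite-state systems approach $v$.

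Take strategies $\pi_k$ with $\mathbb E[F(C(T_k)/T_k)]\to v$, and apply Section 4.2 with $R=m=1$. Conditional on the run, the mean of $U_1^\ell$ is $C(T_k)/T_k+O(\ell/T_k)$. Jensen's inequality therefore gives
$$\limsup_k\mathbb E[F(U_1^\ell)]\le v\qquad\text{for every }\ell .$$

Put $G=F(Y_1)$ if $\hat b^1(X_{\tau_1})>0$, and $G=\max F$ otherwise. By (1), (2) and Lemma 3, we have $\limsup_k\mathbb E[G]\le v$. Given $\varepsilon>0$, fix $k$ with $\mathbb E[G]\le v+\varepsilon$.

Next, fix all private randomness, including $\tau_1$. The draw $\hat\omega^1$ becomes a function of the first $\tau_1$ labels. By Fubini's theorem, we can make this choice so that $\mathbb E[G]\le v+\varepsilon$ still holds and every value of $\hat\omega^1$ with positive probability is typical.

Our system follows the chosen pure strategy for $\tau_1$ steps and then starts the system of Lemma 6 for $\hat\omega^1$. It has finitely many states. Since $F$ is uniformly continuous, its long-run cost is at most $v+2\varepsilon$ for small $\delta$.

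Now suppose that $F$ is not concave. As $F$ is continuous, there are $u,u'$ in the convex hull of $D$ with
$$F\big(\tfrac{u+u'}2\big)<\tfrac12\big(F(u)+F(u')\big).$$
Let $u^*$ maximize $F$. We make the migration in the server-client example reversible, at a risk.

As before, the client has a hidden uniform type in $\{0,1\}$. The server is in configuration 0, in configuration 1, in a *test*, or *dead*, and it sees which. Costs are drawn independently from distributions on $D$, and the draws are stored in the hidden state. Their mean is $u$ if the configuration equals the type, $u'$ in the other configuration, and $u^*$ during a test and after death.

To change its configuration, the server must start a test. The environment then draws a fresh hidden fair bit. In each step of the test, the server can ask for an independent signal that equals this bit with probability $2/3$, or it can guess the bit. A correct guess leads to the other configuration, and a wrong guess leads to death.

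Consider the strategy that spends $i$ steps in its $i$-th stay in a configuration, then collects $\lceil K\ln(i+1)\rceil$ signals and guesses their majority. Its total probability of death tends to zero as $K\to\infty$. If it survives, the tests take a vanishing fraction of the steps, and $C(n)/n\to(u+u')/2$ almost surely. So the infimum of the long-run cost is at most $F(\frac{u+u'}2)$.

Now consider a finite-state system. Every finite sequence of signals has positive probability under both values of the bit. So, from each memory state at the start of a test, either the system never guesses or it dies with positive probability. There are finitely many memory states, so it almost surely makes finitely many guesses.

The server therefore ends up in one configuration, in one test, or dead. Which of these happens is independent of the type. Hence its long-run cost is at least $\frac12(F(u)+F(u'))$. ∎

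For ratios, the loss can be arbitrarily large. Take $u=(0,M)$ with $M>1$, and $u'=u^*=(1,1)$. All denominators are positive, every finite-state system has expected long-run ratio at least $1/2$, and general strategies approach $1/(M+1)$. The averages converge almost surely under all the strategies compared here. So this gap also holds for the limit inferior used in [7].

## 7 Conclusions and Future Work

We have shown that the achievable cost trajectories of every finite POMDP have a scaling limit. Optimal ratios therefore converge whenever the clock cannot be stopped, even if no single strategy is good for all horizons. If the hidden clock can be stopped, the deadline and discounted values can follow the means of any computable binary sequence. Finite-state systems do not suffice for long-run ratios, even with positive denominators.

Our limit theorem gives no rate of convergence. No computable rate exists in general, since the long-run value cannot be approximated even for $c_2\equiv1$ [12]. It would be useful to find classes of environments in which the set $\Lambda$ can be computed, starting with the label-deterministic environments of [7, 8]. We also leave open whether the finite-state systems of Lemma 6 can be made to restore the belief, so that they could serve as detours.

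## References

[1] C. Baier, M. Größer & N. Bertrand (2012): *Probabilistic ω-automata.* Journal of the ACM 59(1).

[2] R. Bloem, K. Greimel, T. A. Henzinger & B. Jobstmann (2009): *Synthesizing robust systems.* In: FMCAD.

[3] K. Chatterjee, R. Saona & B. Ziliotto (2022): *Finite-memory strategies in POMDPs with long-run average objectives.* Mathematics of Operations Research 47(1).

[4] A. Condon & R. J. Lipton (1989): *On the complexity of space bounded interactive proofs.* In: FOCS.

[5] L. de Alfaro (1997): *Formal Verification of Probabilistic Systems.* Ph.D. thesis, Stanford University.

[6] C. Derman (1962): *On sequential decisions and Markov chains.* Management Science 9(1).

[7] C. von Essen & B. Jobstmann (2011): *Synthesizing systems with optimal average-case behavior for ratio objectives.* In: iWIGP. arXiv:1102.4118.

[8] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez & P. Vandenhove (2026): *Approximating the reachability value of posterior-deterministic POMDPs.* arXiv:2602.07473.

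[9] R. Freivalds (1981): *Probabilistic two-way machines.* In: MFCS.

[10] D. Guck, H. Hatefi, H. Hermanns, J.-P. Katoen & M. Timmer (2014): *Analysis of timed and long-run objectives for Markov automata.* arXiv:1407.7356.

[11] E. Lehrer & S. Sorin (1992): *A uniform Tauberian theorem in dynamic programming.* Mathematics of Operations Research 17(2).

[12] O. Madani, S. Hanks & A. Condon (2003): *On the undecidability of probabilistic planning and related stochastic optimization problems.* Artificial Intelligence 147.

[13] M. L. Minsky (1967): *Computation: Finite and Infinite Machines.* Prentice-Hall.

[14] I. Novikov (2024): *Zero-sum state-blind stochastic games with vanishing stage duration.* arXiv:2401.10572.

[15] J. Renault (2011): *Uniform value in dynamic programming.* Journal of the European Mathematical Society 13(2).

[16] J. Renault & X. Venel (2017): *Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces.* Mathematics of Operations Research 42(2).

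[17] D. Rosenberg, E. Solan & N. Vieille (2002): *Blackwell optimality in Markov decision processes with partial observation.* Annals of Statistics 30(4).

[18] X. Venel & B. Ziliotto (2016): *Strong uniform value in gambling houses and partially observable Markov decision processes.* SIAM Journal on Control and Optimization 54(4).

[19] X. Venel & B. Ziliotto (2021): *History-dependent evaluations in partially observable Markov decision process.* SIAM Journal on Control and Optimization 59(2).

[20] B. Ziliotto (2016): *Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$.* Annals of Probability 44(2).
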